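# On the Projection Complexity of Monotone Linear Variational Inequalities with a Given Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many Euclidean projections a deterministic method needs to solve a linear variational inequality when the matrix $M$ is given, the feasible set is known only through its projections, and all other computation is free. For a positive definite, possibly nonsymmetric $M$, let $\mu_j$ and $\eta_j$ be the $j$th smallest eigenvalues of the symmetric parts of $M$ and $M^{-1}$, and let $h(M)$ be the largest $j$ with $j^2\mu_j\eta_j\le1$. The worst-case number of projections for relative error $\epsilon$ is $h(M)\log(1/\epsilon)$ up to absolute constants, provided that $h(M)\ge72$ and $\epsilon\le10^{-4}\mu_1/\|M\|_2$. For a positive semi-definite $M$ of norm at most one, $h(M+\epsilon I)$ determines the cost of reaching residual or restricted gap $\epsilon$, up to one logarithmic factor and an additive constant.

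**Keywords** Linear variational inequality · Projection methods · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C25 · 90C60

## 1 Introduction

Projection methods are a standard tool for monotone variational inequalities; see [1] for a general account. For linear variational inequalities (LVI), the method of He [2] and of Solodov and Tseng [3] uses one projection per iteration and allows an arbitrary preconditioner. Chen, Fu, He and Yuan [4] bounded its iteration complexity for every preconditioner. It is then natural to ask how much a preconditioner, or any other use of the matrix, can achieve. For a given matrix, how few projections suffice for all feasible sets?

Two kinds of upper bounds are available. Douglas–Rachford splitting has a rate governed by a condition number [5,6], whereas cutting-plane methods have a rate governed by the dimension [7]. In convex minimization, Bubeck and Lee [8] combined gradient steps and cutting planes by means of the intersections of balls from [9], and obtained roughly the better of the two rates. Gladin, Alkousa and Gasnikov [10] nested an accelerated method inside a cutting-plane method, which multiplies the two costs. Recent results on the role of dimension and geometry can be found in [11–13]. The classical lower bounds for affine problems [14,15] hide the matrix and choose the worst one in a class, so they do not apply to a given matrix.

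In this paper, we answer the question for deterministic methods in terms of one spectral index. For every positive definite matrix whose index is at least 72, our upper and lower bounds agree up to absolute constants at all sufficiently high accuracies. The index never exceeds the dimension or the Douglas–Rachford condition number, and it can be of the order of the square root of both. For positive semi-definite matrices, a logarithmic factor separates the bounds. We count projections only and make no claim about arithmetic cost.

Section 2 introduces the model, the index and a new method. Section 3 collects auxiliary facts. The two lemmas behind the upper and lower bounds are proved in Sect. 4, and the complexity estimates follow in Sect. 5. Section 6 concludes.

## 2 Model and Projection Methods

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semi-definite. Symmetry is not assumed. A solution of LVI$(\Omega,M,q)$ is a point $u^*\in\Omega$ with

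$$\langle u-u^*,Mu^*+q\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

With $P_\Omega$ the Euclidean projection and $\beta>0$, we write

$$e_\beta(u)=u-P_\Omega[u-\beta(Mu+q)],\qquad e(u)=e_1(u).$$

The first method analyzed in [4] is

$$\text{(Algorithm-I)}\qquad u^{k+1}=u^k-\gamma\alpha_kG^{-1}(I+M^T)e(u^k),$$

where $G$ is symmetric positive definite, $0<\gamma<2$, and $\alpha_k$ is computed from $e(u^k)$.

By a *projection method* we mean any deterministic rule that is given $M$ and $q$, successively chooses query points $z$, receives the answers $P_\Omega(z)$, and finally returns a point. This covers Algorithm-I with every $G$. It does not cover projections in other norms.

We call $(\Omega,q)$ *admissible* if (1) has a solution with $\|u^*\|\le1$. Any known ball containing a solution can be brought to this form by translation and scaling. For positive definite $M$, let $N(M,\epsilon)$ be the least number of projections with which some projection method returns $v$ with $\|v-u^*\|\le\epsilon$ for all admissible $(\Omega,q)$.

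For the rest of this section, let $M$ be positive definite. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $S=(M+M^T)/2$, and let $\eta_1\le\dots\le\eta_n$ be those of $(M^{-1}+M^{-T})/2$. They are the min-max values of the quotients

$$\langle x,Mx\rangle/\|x\|^2\quad\text{and}\quad\langle x,Mx\rangle/\|Mx\|^2, \tag{2}$$

respectively. In particular, $\mu_1\eta_1\le1$. We define

$$h=h(M)=\max\{j\le n:\ j^2\mu_j\eta_j\le1\},\qquad \kappa=\|M\|_2/\mu_1. \tag{3}$$

Thus $1\le h\le\min\{n,(\mu_1\eta_1)^{-1/2}\}$. The two terms of the minimum are the quantities that govern cutting-plane methods and Douglas–Rachford splitting [6].

To state the new method, put $A=S^{-1}$ and $B=S^{-1/2}M^TMS^{-1/2}$. Their eigenvalues are $1/\mu_j$ and $1/\eta_j$. Let $E_A$ and $E_B$ be spanned by $h$ leading eigenvectors of $A$ and of $B$. With $j=\min\{h+1,n\}$, set

$$E=E_A+E_B,\qquad\beta=\sqrt{\eta_j/\mu_j},\qquad T=\beta^{-1/2}(I+\beta M)S^{-1/2},\qquad R^2=\|M\|_2 .$$

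We write $a_+=\max\{a,0\}$.

**Algorithm-C.** Start with $\Psi_0(v)=R^2-\|v\|^2$. At iteration $k$, for $a\in E$, let $\Phi_k(a)$ be the maximum of $\Psi_k$ on $a+E^\perp$, and let $v_k(a)$ be the maximizer. Compute

$$Z_k=\int_E\Phi_k(a)_+^{12h}\,da .$$

Stop if $Z_k=0$. Otherwise, set

$$y^k=\frac1{Z_k}\int_Ev_k(a)\,\Phi_k(a)_+^{12h}\,da,\qquad w^k=\beta^{-1/2}e_\beta(S^{-1/2}y^k),$$

$$\psi_k(v)=\langle w^k,T(y^k-v)\rangle-\|w^k\|^2-\|y^k-v\|^2,\qquad\Psi_{k+1}=\min\{\Psi_k,\psi_k\}.$$

The output is $\hat u=S^{-1/2}\hat y$, where $\hat y$ maximizes the last function $\Psi_k$ constructed.

Each iteration uses one projection. The function $\Psi_k+\|\cdot\|^2$ is a minimum of affine functions, so the maximizers are unique and $v_k$ is continuous. As in [8,9], the solution is localized in an intersection of balls, namely $\{\Psi_k\ge0\}$. The difference lies in the potential $Z_k$, which integrates over at most $2h$ directions and maximizes over the others.

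We shall show that Algorithm-C needs $O(h\log(\kappa/\epsilon))$ projections. For $h\ge72$ and small $\epsilon$, no projection method improves on this by more than a constant factor.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $M_\delta=M+\delta I$.

### 3.1 Basic Inequalities

Let $x=u-u^*$ and $r=e_\beta(u)$. Adding (1), at the point $u-r\in\Omega$, multiplied by $\beta$, to the variational characterization of the projection gives $\langle x-r,r-\beta Mx\rangle\ge0$. Equivalently,

$$\langle(I+\beta M)x,r\rangle\ge\|r\|^2+\beta\langle x,Mx\rangle .$$

This is the basic inequality of [2–4], with the last term retained. For Algorithm-C and admissible $(\Omega,q)$, it shows that $y^*=S^{1/2}u^*$ satisfies

$$\psi_k(y^*)\ge0\quad\text{and}\quad\Psi_k(y^*)\ge0,\quad\forall k. \tag{4}$$

Next, $T^TT=A/\beta+\beta B+2I$. If $h<n$, then $1/(\beta\mu_{h+1})=\beta/\eta_{h+1}<h+1$ by (3). If $h=n$, then $E^\perp=\{0\}$. In both cases,

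$$\|Tv\|^2\le(2h+4)\|v\|^2\le6h\|v\|^2,\quad\forall v\in E^\perp. \tag{5}$$

We also have $\mu_1\le\mu_j\le\|M\|_2$ and $\mu_1/\|M\|_2^2\le\eta_j\le1/\mu_1$. Hence $1/(\beta\mu_1)\le\kappa^{3/2}$ and $\beta/\eta_1\le\kappa^2$, and so

$$\|T\|_2^2\le4\kappa^2. \tag{6}$$

For positive semi-definite $M$, replacing $M_\delta$ by $M_{2\delta}$ at most doubles each quotient in (2). Therefore

$$h(M_{2\delta})\ge\lfloor h(M_\delta)/2\rfloor. \tag{7}$$

Finally, we use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

### 3.2 A Subspace Turned Through Almost a Right Angle

The largest angle between $x$ and $Mx$ is Gustafson's operator angle [17]. The next lemma finds a large subspace on which this angle is constant and nearly right.

**Lemma 3.1** *Let $M$ be positive definite, and let $1\le d\le h/8$ be an integer. There are a $d$-dimensional subspace $V$ and numbers $\ell>0$ and $0<\sigma\le2/h$ such that*

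$$\langle Mx,My\rangle=\ell^2\langle x,y\rangle,\qquad\langle x,My\rangle=\sigma\ell\langle x,y\rangle,\quad\forall x,y\in V. \tag{8}$$

*Proof* By the singular value decomposition, $E_A$ and $E_B$ have orthonormal bases $\{a_i\}$ and $\{b_i\}$ with $\langle a_i,b_j\rangle=0$ for $i\ne j$ and $\langle a_i,b_i\rangle=c_i\ge0$. A vector $y=\sum t_i(a_i+b_i)$ has $\|y\|^2=2\sum(1+c_i)t_i^2$. Its projections onto $E_A$ and $E_B$ both have squared norm $\sum(1+c_i)^2t_i^2\ge\|y\|^2/2$.

For $x=S^{-1/2}y$ we have $\langle x,Mx\rangle=\|y\|^2$ and

$$\|x\|^2=\langle y,Ay\rangle\ge\frac{\|y\|^2}{2\mu_h},\qquad\|Mx\|^2=\langle y,By\rangle\ge\frac{\|y\|^2}{2\eta_h}.$$

Thus $\langle x,Mx\rangle\le(2/h)\|x\|\|Mx\|$ on a subspace of dimension $h\ge8d$.

We now use two classical facts about a Euclidean space of dimension $2k$. First, a skew form vanishes on some $k$-dimensional subspace. Second, a symmetric form is a multiple of the inner product on some $k$-dimensional subspace. To see the latter, order the eigenvalues, and for each $i\le k$ choose a unit vector in the plane of the $i$th and $(2k+1-i)$th eigenvectors at which the form equals the $k$th eigenvalue.

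Apply these facts in turn to $\langle Mx,My\rangle$ and to the symmetric and skew parts of $\langle x,My\rangle$. Three halvings lead from dimension $8d$ to the required $V$. □

### 3.3 A Selection Rule

The following rule allows the lower bound to reuse a fixed space indefinitely. Freezing large constraints and avoiding leading eigenvectors are devices from discrepancy theory [18,19].

**Lemma 3.2** *Let $m\ge1$ be an integer, and let finitely many vectors $\xi_i,\zeta_i\in\mathbb R^{9m}$ satisfy*

$$\|\xi_i\|\le1,\qquad\sum\|\xi_i\|^2\le m,\qquad\sum\|\zeta_i\|^2\le m^2.$$

*Suppose that subspaces $L_1,\dots,L_m$ of codimension at most $5m$ are presented one at a time. One can choose a unit vector $c_k\in L_k$, before $L_{k+1}$ is known, so that*

$$|\langle\xi_i,c_1+\dots+c_k\rangle|\le2,\qquad|\langle\zeta_i,c_k\rangle|\le1,\quad\forall i,k.$$

*Proof* Let $Q=\sum\xi_i\xi_i^T$ and $Q'=\sum\zeta_i\zeta_i^T$. At most $m$ eigenvalues of $Q$ exceed $1$, and at most $m$ eigenvalues of $Q'$ exceed $m$. Put $c=c_1+\dots+c_{k-1}$ and assume inductively that $\langle c,Qc\rangle\le k-1$. Then at most $m-1$ vectors $\xi_i$ have $|\langle\xi_i,c\rangle|\ge1$; call them frozen.

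Let $L$ consist of the vectors of $L_k$ orthogonal to the eigenvectors just mentioned, to the frozen vectors, and to $Qc$. Then $\dim L\ge m$.

The polyhedron $\{v\in L:|\langle\zeta_i,v\rangle|\le1\ \forall i\}$ contains a vector of norm at least $1$. This is clear if it is unbounded. Otherwise it has a vertex $v$, where at least $m$ constraints are active, and then $m\le\langle v,Q'v\rangle\le m\|v\|^2$. So we may choose a unit vector $c_k$ in the polyhedron.

Then $\langle c+c_k,Q(c+c_k)\rangle\le k$. Replacing $c$ by $c+c_k$ leaves the frozen inner products unchanged and changes the others by at most $1$. This completes the induction. □

## 4 Two Key Lemmas

We begin with the decrease of the potential, which plays the role of Grünbaum's inequality [20].

**Lemma 4.1** *Every iteration of Algorithm-C satisfies $Z_{k+1}\le\frac34Z_k$.*

*Proof* Put $g=T^Tw^k$ and, with $\sup\emptyset=-\infty$, define

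$$\Phi(a,\tau)=\sup\{\Psi_k(v):v\in a+E^\perp,\ \langle g,v\rangle\ge\tau\},\qquad H(\tau)=\int_E\Phi(a,\tau)_+^{12h}\,da .$$

The function $\Phi$ is jointly concave, so $H$ is log-concave by Prékopa's theorem.

Let $a$ be random with density $\Phi_k(a)_+^{12h}/Z_k$. Put $X=\langle g,v_k(a)\rangle$ and $F(\tau)=\Pr(X\ge\tau)$. Then $H\ge Z_kF$, and the mean of $X$ is $\bar\tau=\langle g,y^k\rangle$. Since $\Pr(F(X)\le s)\le s$ for $0\le s\le1$, we have $\mathbb E\log F(X)\ge-1$. Jensen's inequality for $\log H$ gives

$$H(\bar\tau)\ge\exp(-1)Z_k. \tag{9}$$

Fix $a$ with $\Phi_k(a)>0$, and put

$$s=\Phi(a,\bar\tau)_+/\Phi_k(a),\qquad s'=\Phi_{k+1}(a)_+/\Phi_k(a).$$

Both numbers lie in $[0,1]$. Suppose that both are positive, and let $v$ and $v'$ be the corresponding maximizers. Since $\langle g,y^k\rangle\le\langle g,v\rangle$ and $v-v'\in E^\perp$, (5) yields

$$\Phi_{k+1}(a)\le\psi_k(v')\le\langle w^k,T(v-v')\rangle-\|w^k\|^2\le\tfrac14\|T(v-v')\|^2\le\tfrac{6h}4\|v-v'\|^2 .$$

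Concavity of $\Psi_k+\|\cdot\|^2$, used at the midpoint of $v$ and $v'$, gives

$$\Phi_k(a)\ge\tfrac12\Psi_k(v)+\tfrac12\Psi_k(v')+\tfrac14\|v-v'\|^2 .$$

Together, these imply $2\ge s+(1+\frac1{3h})s'$. Hence $ss'\le(1+\frac1{3h})^{-1}$, which also holds if $s$ or $s'$ is zero. As $(1+\frac1{3h})^{3h}\ge2$, we get

$$s^{12h}+(s')^{12h}\le1+(ss')^{12h}\le\tfrac{17}{16}.$$

Multiplying by $\Phi_k(a)^{12h}$ and integrating gives $H(\bar\tau)+Z_{k+1}\le\frac{17}{16}Z_k$. The assertion follows from (9). □

The second lemma constructs a resisting oracle in the sense of [7]. The usual construction takes a new orthogonal direction for each query, so it stops after $O(n)$ queries. Here the number of queries is unrestricted.

**Lemma 4.2** *Let $M$ be positive semi-definite, and let $m\ge1$ and $s\ge0$ be integers with $n>18m$. Suppose that (8) holds on a subspace $V$ of dimension $9m$, with $\ell>0$ and $0\le\sigma\le1/(36m)$. Put $\theta=1/2000$. Then there is a vector $q$ with the following property. For every projection method using at most $sm$ projections, there are polytopes $\Omega^\pm$ and solutions $u^\pm$ of LVI$(\Omega^\pm,M,q)$ such that*

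(i) *the method receives the same answers for $\Omega^+$ and $\Omega^-$;*

(ii) *$\|u^\pm\|\le1$ and $\|u^+-u^-\|\ge\theta^s$;*

(iii) *every answer $u$ satisfies*

$$\langle u-u^\pm,Mu^\pm+q\rangle\ge\frac{\ell\,\theta^{2s+2}}{32m}\max\{1,\|u-u^\pm\|\}.$$

*Proof* We may assume that there are exactly $sm$ queries. We answer them in $s$ stages of $m$ queries, and shrink the scale by $\theta$ after each stage.

*Step 1: Coordinates.* By (8), the maps $I\pm M/\ell$ send $V$ onto mutually orthogonal subspaces and multiply squared lengths by $2(1\pm\sigma)$. Hence $W=V+MV$ can be identified isometrically with $\mathbb R^{9m}\times\mathbb R^{9m}$ so that

$$V=\{(c,\rho c):c\in\mathbb R^{9m}\},\qquad Mx=-\ell Jx\quad(x\in V).$$

Here $\rho=\sqrt{(1-\sigma)/(1+\sigma)}$ and $J(a,b)=(-a,b)$. Note that $P_VJx=-\sigma x$ for $x\in V$. Put

$$\Theta(p)=\tfrac12\langle Jp,p\rangle,\qquad\Lambda_x(p)=\Theta(x)+\langle Jx,p-x\rangle=\Theta(p)-\Theta(p-x).$$

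Choose a unit vector $\nu\perp W$, and set

$$K=\frac{8\sqrt m\,\|M\|_2}{\ell\,\theta^{2s+2}}\ge8\sqrt m,\qquad q=\frac{\ell K}{4\sqrt m}\,\nu .$$

For $\bar x\in V$ and $\vartheta>0$, the *chart* $(\bar x,\vartheta)$ assigns the affine coordinates $(p,\tau)\in W\times\mathbb R$ to the point

$$\frac1{4\sqrt m}\Big[\bar x+\vartheta p+\frac{\Lambda_{\bar x}(\bar x+\vartheta p)+\vartheta^2\tau}{K}\,\nu\Big]. \tag{10}$$

All our sets lie in $W\oplus\mathbb R\nu$, so we may replace each query by its orthogonal projection onto that space. Each stage works in one chart, and the first uses $(0,1)$.

*Step 2: Records.* Each query produces an answer $(p,\tau)$ and at most one *cut*, which is the epigraph of an affine function $\varphi$ on $W$. We ensure that every answer lies in every cut. The *record* of a cut is $\varphi$. The record of an answer is the affine function $y\mapsto\langle Jp,y\rangle-\tau$.

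For $x\in V$, passing from the chart $(\bar x,\vartheta)$ to $(\bar x+\vartheta x,\theta\vartheta)$ changes the coordinates $(p,\tau)$ to $\big((p-x)/\theta,\ (\tau-\Lambda_x(p))/\theta^2\big)$. Substitution shows that both kinds of records change by the same rule:

$$\varphi^{\rm new}(y)=\theta^{-2}(\varphi-\Lambda_x)(x+\theta y). \tag{11}$$

Define a neighborhood of zero and its support function by

$$U=\Big\{v+v':v\in V,\ v'\in W,\ \|v\|\le\tfrac1{16},\ \|v'\|\le\tfrac1{16\sqrt m}\Big\},\qquad|g|_U=\tfrac1{16}\Big(\|P_Vg\|+\tfrac{\|g\|}{\sqrt m}\Big).$$

A record $\varphi$ is *safe at $x$* if $\varphi\le-1$ on $x+U$, that is, if $-\varphi(x)\ge1+|\nabla\varphi|_U$. We maintain the following invariant. At the start of a stage, each record made $j\ge1$ stages earlier satisfies

$$-\varphi(0)\ge1000^j\,(1+|\nabla\varphi|_U). \tag{12}$$

We call these records *old*. There are at most $2m$ of them for each $j$.

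*Step 3: Directions.* Start the stage with $x_0=0$. When its $k$th query $z$ arrives, choose a unit vector $c_k\in\mathbb R^{9m}$ and put

$$x_k'=x_{k-1}+2(c_k,0),\qquad x_k=x_k'+2(0,\rho c_k)\in V .$$

We require $c_k$ to be orthogonal to

- $c_1,\dots,c_{k-1}$;
- both halves of the gradient of every record made in this stage;
- the second halves of $P_Wz$ and $\bar x$.

These are at most $5(k-1)+2\le5m$ conditions, and they define $L_k$.

For an old record, write $\nabla\varphi/|\varphi(0)|=(w',w'')$ and set $\xi=24(w'+\rho w'')$, $\zeta=24w'$. By (12),

$$\|\xi\|\le600\cdot1000^{-j},\qquad\|\zeta\|\le600\sqrt m\cdot1000^{-j}.$$

These vectors satisfy the hypotheses of Lemma 3.2, and we choose $c_k$ by that lemma. Since

$$\frac{\varphi(x_k)-\varphi(0)}{|\varphi(0)|}=\frac{\langle\xi,c_1+\dots+c_k\rangle}{12},\qquad\frac{\varphi(x_k')-\varphi(x_{k-1})}{|\varphi(0)|}=\frac{\langle\zeta,c_k\rangle}{12},$$

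every old record satisfies

$$\varphi(x)\le\tfrac34\varphi(0),\quad\forall x\in\{x_k,-x_k,x_k'\}. \tag{13}$$

The $c_k$ are orthonormal, so $2\sqrt k\le\|x_k\|\le\sqrt{8m}$. It follows that

$$|\Theta(x_k)|\le\tfrac14,\qquad|Jx_k|_U\le\tfrac14,\qquad|Jx_k'|_U\le\tfrac12. \tag{14}$$

Moreover, $\langle Jx_k',x_k\rangle=\langle Jx_k',x_k'\rangle=-\sigma\|x_{k-1}\|^2-4$. Put $Y=x_k+U$ and $Y'=x_k'+U$. Vectors in $U$ have norm at most $1/8$, so

$$\langle Jy',y\rangle\le-4+\tfrac12+\tfrac12+\tfrac1{64}\le-2,\quad\forall y'\in Y',\ y\in Y\cup Y'. \tag{15}$$

*Step 4: Answers.* Assume inductively that the records made at each step $i<k$ of this stage are safe at $x_i$. Their gradients are orthogonal to $x_k-x_i$ and $x_k'-x_i$. Together with (12) and (13), this shows that all existing records are safe at both $x_k$ and $x_k'$.

Let $f$ be the pointwise maximum of the following affine functions, which we call its pieces:

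- the records of all existing cuts;
- the functions $p\mapsto1+\langle Jy,p\rangle$ for $y\in Y\cup Y'$.

The function $f$ is finite and convex. Its epigraph contains every previous answer, because that answer lies in all cuts and its record is at most $-1$ on $Y\cup Y'$.

We answer $z$ with its Euclidean projection onto this epigraph, embedded by (10). Let $(p,\tau)$ be the answer. If it differs from $z$, we also make the cut given by the half-space with the answer on its boundary and with outer normal pointing toward $z$. Since $f$ is finite, this half-space is the epigraph of an affine function $\varphi\le f$ with $\varphi(p)=f(p)$. All answers still lie in all cuts.

The record of the new answer is safe at $x_k$, because $\tau\ge f(p)\ge1+\langle Jy,p\rangle$ for $y\in Y$. It remains to treat the new cut.

Put $g=\nabla\varphi$ and $b=x_k-x_k'$, so that $Jb=b$. By (10), the difference between $z$ and its answer is a positive multiple of $J\bar x+\vartheta g-K\nu$. The vector $b$ is orthogonal to $z$, $\bar x$, $J\bar x$ and $\nu$. Therefore

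$$\langle b,p\rangle=-\lambda\langle b,g\rangle\quad\text{for some }\lambda>0 .$$

Suppose first that $\langle b,g\rangle\le0$. By safety at $x_k'$ and (15), all pieces are at most $-1$ on $Y'$. For $y\in Y$, we thus have

$$\varphi(y)\le\varphi(y-b)\le f(y-b)\le-1 .$$

Suppose next that $\langle b,g\rangle>0$. Then $\langle b,p\rangle<0$, so $\langle Jy,p\rangle<\langle J(y-b),p\rangle$ for all $y\in Y$. Hence no piece indexed by $Y$ is active at $p$. By the subdifferential formula for the maximum of a compact family of affine functions, $\varphi$ is a convex combination of active pieces. Each of these is at most $-1$ on $Y$, by safety at $x_k$ or by (15).

In both cases $\varphi$ is safe at $x_k$, which completes the induction on $k$.

*Step 5: Change of scale.* At the end of the stage, apply (11) with $x=x_m$. Every record satisfies $\varphi(x)\le-1$. By (14),

$$-\varphi^{\rm new}(0)\ge-\tfrac34\theta^{-2}\varphi(x),\qquad1+|\nabla\varphi^{\rm new}|_U\le\theta^{-1}(1+|\nabla\varphi|_U).$$

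Assign $j=0$ to the records of this stage. By safety, (12) and (13), all records satisfy $-\varphi(x)\ge\frac34\,1000^j(1+|\nabla\varphi|_U)$. Since $\frac9{16}\theta^{-1}\ge1000$, (12) holds in the new chart with $j+1$ in place of $j$.

*Step 6: The two problems.* After stage $s$, carry out Step 3 for one more stage, with $z=0$ and with no answers or new records. By (13), Step 5 now applies with either $x=x_m$ or $x=-x_m$. This gives two charts $(x^\pm,\vartheta)$, with $\vartheta=\theta^{s+1}$, in each of which all records are safe at $0$. Moreover,

$$\|x^\pm\|\le\frac{\sqrt{8m}}{1-\theta}\le3\sqrt m,\qquad|\Theta(x^\pm)|\le1,\qquad\|x^+-x^-\|\ge4\sqrt m\,\theta^s .$$

Let $u^\pm$ be the point with coordinates $(0,0)$ in the corresponding chart. Then (ii) holds.

Let $\Omega^\pm$ be the convex hull of $u^\pm$ and all answers. Safety at $0$ shows that $u^\pm$ lies in every cut. Thus $\Omega^\pm$ contains all answers and lies in all cuts, so each answer is the projection of its query onto $\Omega^\pm$. This proves (i).

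Finally, fix a sign and write $x=x^\pm$. Let an answer $u$ have coordinates $(p,\tau)$ in the chart $(x,\vartheta)$. Safety at $0$ gives $\tau\ge1+\|p\|/(16\sqrt m)$. By (10),

$$\begin{aligned}4\sqrt m\,(u-u^\pm)&=\vartheta p+K^{-1}\big(\vartheta\langle Jx,p\rangle+\vartheta^2\tau\big)\nu,\\ 4\sqrt m\,(Mu^\pm+q)&=\ell(K\nu-Jx)+K^{-1}\Theta(x)M\nu .\end{aligned}$$

The first vector has norm at most $2\vartheta\|p\|+\vartheta^2\tau\le33\sqrt m\,\vartheta\tau$. Hence $\tau\ge\max\{1,\|u-u^\pm\|\}$. Taking the inner product of the two vectors gives

$$16m\,\langle u-u^\pm,Mu^\pm+q\rangle\ge\ell\vartheta^2\tau-4\sqrt m\,\tau\|M\|_2/K=\tfrac12\ell\vartheta^2\tau .$$

This proves (iii). By convexity, (iii) also shows that $u^\pm$ solves LVI$(\Omega^\pm,M,q)$. □

## 5 Estimates on Projection Complexity

We treat positive definite matrices first, and then pass to the semi-definite case by regularization.

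### 5.1 Complexity for a Positive Definite Matrix

**Theorem 5.1** *Let $M$ be positive definite and $(\Omega,q)$ admissible. The output of Algorithm-C with a budget of $t$ projections satisfies*

$$\|\hat u-u^*\|\le6\kappa^{3/2}\exp\Big(-\frac t{100\,h(M)}\Big).$$

*Proof* Let $P\le R^2$ be the maximum of the last function $\Psi_k$. Strong concavity and (4) give $\|\hat y-y^*\|^2\le P$. If the algorithm stops early, then $P=0$ and $\hat u=u^*$. So assume that it performs $t$ iterations and that $P>0$.

The points $y^*$, $y^k$ and $\hat y$ have norm at most $R$. By (4), $\|w^k\|\le2R\|T\|_2$, and then (6) gives $\|T^Tw^k\|\le8\kappa^2R$. Thus $\Psi_t$ is Lipschitz with constant $14\kappa^2R$ on the ball of radius $2R$ about the origin. Consequently, $\Psi_t\ge P/2$ on the ball of radius $P/(28\kappa^2R)$ about $\hat y$.

Let $r=\dim E\le2h$, and let $\omega$ be the volume of the unit ball of $E$. By Lemma 4.1,

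$$\omega\Big(\frac P2\Big)^{12h}\Big(\frac P{28\kappa^2R}\Big)^r\le Z_t\le\Big(\frac34\Big)^tZ_0\le\Big(\frac34\Big)^t\omega R^{24h+r}.$$

It follows that $P\le28\kappa^2R^2(3/4)^{t/(14h)}$. Since $\|\hat u-u^*\|^2\le P/\mu_1$ and $\log(4/3)/14\ge1/50$, the assertion follows. □

The next theorem is the main result.

**Theorem 5.2** *For every positive definite $M$ and $0<\epsilon<1$,*

$$\frac18\Big\lfloor\frac{h(M)}{72}\Big\rfloor\log\frac1{4000\,\epsilon}\ \le\ N(M,\epsilon)\ \le\ \Big\lceil100\,h(M)\log\frac{6\kappa^{3/2}}\epsilon\Big\rceil .$$

*In particular, if $h(M)\ge72$ and $\epsilon\le10^{-4}/\kappa$, then*

$$N(M,\epsilon)\asymp h(M)\log(1/\epsilon),$$

*where $\asymp$ denotes equality up to absolute constant factors.*

*Proof* The upper bound is Theorem 5.1. For the lower bound, we may assume $m=\lfloor h/72\rfloor\ge1$. Lemma 3.1 with $d=9m$ supplies the subspace required in Lemma 4.2, and $n\ge h>18m$.

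Let a method reach accuracy $\epsilon$ with $t$ projections, and put $s=\lceil t/m\rceil$. It returns the same point for $\Omega^+$ and $\Omega^-$, so $\theta^s\le2\epsilon$. Therefore

$$t\ge m(s-1)\ge\frac m{\log2000}\log\frac1{4000\,\epsilon}.$$

The stated bound is trivial if the last logarithm is negative. Otherwise it follows from $\log2000\le8$. □

**Remark 5.1** Some lower restriction on $h(M)$ is necessary in the last assertion. For $M=I$ we have $h(M)=1$, and the single projection $P_\Omega(-q)$ is the solution.

**Corollary 5.1** *Let $M=\operatorname{tridiag}(-1,2,-1)$ have order $n$. For all sufficiently large $n$ and all $\epsilon\le10^{-4}n^{-2}$,*

$$N(M,\epsilon)\asymp\sqrt n\,\log(1/\epsilon).$$

*Proof* We have $\mu_j=4\sin^2\frac{j\pi}{2n+2}$ and $\eta_j=1/\mu_{n+1-j}$. Hence $h$ is the largest $j$ with $j\tan\frac{j\pi}{2n+2}\le1$, so $h\sim\sqrt{2n/\pi}$. Also $\kappa\le n^2$, and Theorem 5.2 applies. □

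For this matrix, the dimension and the Douglas–Rachford quantity $(\mu_1\eta_1)^{-1/2}$ are both of order $n$. So is the product $j(\mu_j\eta_j)^{-1/2}$ associated with a nested scheme, for every $j\le n/2$.

### 5.2 Complexity for a Positive Semi-Definite Matrix

We now use the two accuracy measures of [4], with $G=I$ and with the residual unsquared:

$$\|e(v)\|\le\epsilon, \tag{16}$$

$$v\in\Omega\quad\text{and}\quad\sup\{\langle v-u,Mu+q\rangle:u\in\Omega,\ \|u-v\|\le1\}\le\epsilon. \tag{17}$$

Fix either criterion. Let $N_0(M,\epsilon)$ be the least number of projections with which a projection method meets it for all admissible $(\Omega,q)$.

**Theorem 5.3** *There are absolute constants $c,C>0$ such that, for every positive semi-definite $M$ with $\|M\|_2\le1$, every $0<\epsilon\le1$ and every $\delta\ge\epsilon$,*

$$c\,\lfloor c\,h(M_\delta)\rfloor\log\frac{2\delta}\epsilon\ \le\ N_0(M,\epsilon)\ \le\ C\,h(M_\epsilon)\log\frac2\epsilon .$$

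*Proof* For the upper bound, let $\bar u$ solve LVI$(\Omega,M_{\epsilon/2},q)$. Adding the inequalities that define $\bar u$ and $u^*$ gives $\langle\bar u,u^*-\bar u\rangle\ge0$, so $\|\bar u\|\le1$. The matrix $M_{\epsilon/2}$ has $\kappa\le3/\epsilon$. By Theorem 5.1 and (7), $O(h(M_\epsilon)\log(2/\epsilon))$ projections yield a point $u$ with $\|u-\bar u\|\le\epsilon/20$.

One more projection gives $v=P_\Omega[u-M_{\epsilon/2}u-q]$. By nonexpansiveness, $r=u-v$ satisfies $\|r\|\le4\|u-\bar u\|\le\epsilon/5$. The vector $g=r-M_{\epsilon/2}u-q$ is normal to $\Omega$ at $v$, and

$$\|Mv+q+g\|=\|r-Mr-\tfrac\epsilon2u\|\le\tfrac25\epsilon+\tfrac{21}{40}\epsilon\le\epsilon .$$

Since $v=P_\Omega(v+g)$, this implies (16). It also implies (17), because $\langle v-u',Mu'+q\rangle\le\langle v-u',Mv+q+g\rangle$ for all $u'\in\Omega$.

For the lower bound, put $h=h(M_\delta)$ and $m=\lfloor\theta^4h/512\rfloor$. We take $c\le\theta^4/512$, so we may assume $m\ge1$. Apply Lemma 3.1 to $M_\delta$ with $d=9m$, and call the resulting constants $\ell_\delta$ and $\sigma_\delta$. Since $\sigma_\delta\ell_\delta\ge\delta$, we have $\ell_\delta\ge\delta h/2$. On the same subspace, (8) holds for $M=M_\delta-\delta I$, with

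$$\ell\ge\ell_\delta-\delta\ge\frac{\delta h}4,\qquad0\le\sigma=\frac{\sigma_\delta\ell_\delta-\delta}\ell\le\sigma_\delta .$$

Let $s\ge1$ be the largest integer with $\delta\theta^{2s-2}\ge\epsilon$. Then $s\ge\frac1{17}\log(2\delta/\epsilon)$, and the constant in Lemma 4.2(iii) is at least $4\epsilon$. It suffices to show that a method using at most $sm-1$ projections fails. Let $v$ be its output. We append one query, apply Lemma 4.2, and consider $\Omega^+$.

For criterion (16), the appended query is $v-Mv-q$. Let $\tilde v=v-e(v)$ be its answer. The characterization of the projection, monotonicity and (iii) give

$$\langle\tilde v-u^+,(I-M)e(v)\rangle\ge\langle\tilde v-u^+,M\tilde v+q\rangle\ge4\epsilon\max\{1,\|\tilde v-u^+\|\}.$$

Hence $\|e(v)\|\ge2\epsilon$.

For criterion (17), the appended query is $v$. If $v\notin\Omega^+$, the method has failed. Otherwise $v$ is an answer. Put $a=\max\{1,\|v-u^+\|\}$ and $u=v+(u^+-v)/a$. Then $u\in\Omega^+$ and $\|u-v\|\le1$. Since $u-u^+$ is a nonnegative multiple of $v-u^+$, we obtain

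$$\langle v-u,Mu+q\rangle\ge a^{-1}\langle v-u^+,Mu^++q\rangle\ge4\epsilon .$$

Thus $N_0(M,\epsilon)\ge sm$ for both criteria. □

**Corollary 5.2** *Let $M$ be positive semi-definite, with singular values $s_1\ge\dots\ge s_n$ satisfying $s_j\le j^{-a}$ for some $a>0$. Then, for $0<\epsilon\le1$,*

$$N_0(M,\epsilon)=O\big(\epsilon^{-1/(1+a)}\log(2/\epsilon)\big),$$

*uniformly in $n$. The exponent cannot be lowered.*

*Proof* For $M_\epsilon$, (2) gives $\mu_j\ge\epsilon$ and $\eta_j\ge\epsilon/(s_j+\epsilon)^2$. Hence $h=h(M_\epsilon)$ satisfies $(h-1)\epsilon\le s_h\le h^{-a}$, and the upper bound follows from Theorem 5.3.

If $M$ is skew-symmetric, then $M_\epsilon$ has $\mu_j=\epsilon$ and $\eta_j=\epsilon/(s_j^2+\epsilon^2)$. Take $s_{2i-1}=s_{2i}=(2i)^{-a}$ and $n$ sufficiently large. Then $h(M_\epsilon)$ is of order $\epsilon^{-1/(1+a)}$, and the lower bound of Theorem 5.3 applies with $\delta=\epsilon$. □

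## 6 Conclusions

The index $h(M)$ measures how far preconditioning, or any other computation with the matrix, can reduce the number of Euclidean projections used by a deterministic method. For every positive definite matrix of index at least 72, it gives the optimal complexity at high accuracy up to absolute constants. For positive semi-definite matrices, our bounds leave one logarithmic factor open. The constants are not optimized, the lower bounds do not cover randomized methods, and Algorithm-C requires integration in up to $2h(M)$ dimensions. Whether an inexpensive variable-metric form of Algorithm-I attains the same projection count remains open.

## References

1. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. He, B.S.: A new method for a class of linear variational inequalities. Math. Program. **66**, 137–144 (1994)
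3. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
4. Chen, C., Fu, X., He, B.S., Yuan, X.: On the iteration complexity of some projection methods for monotone linear variational inequalities. J. Optim. Theory Appl. **172**, 914–928 (2017)
5. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
6. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl. **19**, 2241–2270 (2017)
7. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
8. Bubeck, S., Lee, Y.T.: Black-box optimization with a politician. arXiv:1602.04847 (2016)
9. Bubeck, S., Lee, Y.T., Singh, M.: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015)
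10. Gladin, E., Alkousa, M., Gasnikov, A.: On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other (in Russian). arXiv:2102.00584 (2021)
11. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
12. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
13. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
14. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
15. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
16. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
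17. Gustafson, K.: The angle of an operator and positive operator products. Bull. Amer. Math. Soc. **74**, 488–492 (1968)
18. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
19. Levy, A., Ramadas, H., Rothvoss, T.: Deterministic discrepancy minimization via the multiplicative weight update method. In: Integer Programming and Combinatorial Optimization, pp. 380–391. Springer (2017)
20. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
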